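# The Optimal Horizon Exponent in Variance-Aware Gap-Dependent Regret Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Zhang and Xue (2025) proved regret bounds for $Q$-learning whose leading term scales as $\mathbb Q^\star H^3SA/\Delta_{\min}$, where $\mathbb Q^\star$ is the maximum conditional variance and $\Delta_{\min}$ is the minimum gap. We determine how far any algorithm can lower the power of $H$. Earlier work places the answer between $1$ and $2$. We show that it is $3/2$. First, when $\mathbb Q^\star\le H$ and $A\le\sqrt H$, every algorithm has regret $\Omega(\mathbb Q^\star H^{3/2}SA/\Delta_{\min})$ on some MDP. Second, we give an algorithm that attains the exponent $3/2$ on every tabular MDP, without knowing $\mathbb Q^\star$ or $\Delta_{\min}$, at the price of larger polynomial factors in $S$ and $A$. The extra $\sqrt H$ is the cost of checking that actions which look tied really are tied.

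## 1 Introduction

In episodic reinforcement learning, an agent interacts for $K$ episodes with an unknown Markov decision process (MDP) that has $S$ states, $A$ actions and $H$ steps. Its worst-case regret grows as $\sqrt T$, where $T=KH$. The regret becomes logarithmic in $T$ when every suboptimal action loses at least $\Delta_{\min}$. It shrinks further when the maximum conditional variance $\mathbb Q^\star$ is small.

Zheng et al. (2025) combined these two effects for UCB-Advantage (Zhang et al., 2020) and Q-EarlySettled-Advantage (Li et al., 2021). For the latter, with a tuning parameter $\beta$, they proved the bound

$$\tilde O\left(\frac{(\mathbb Q^\star+\beta^2H)H^3SA}{\Delta_{\min}}+\frac{H^7SA}{\beta}\right).\tag{1}$$

Model-based algorithms reduce the leading term to $\mathbb Q^\star H^2SA/\Delta_{\min}$ (Simchowitz & Jamieson, 2019; Chen et al., 2025). In these parameters, the best lower bound is $\mathbb Q^\star HSA/\Delta_{\min}$ up to a logarithm (Chen et al., 2025). This leaves a question:

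*What is the smallest power of $H$ that can multiply $\mathbb Q^\star/\Delta_{\min}$ in a regret bound?*

The usual methods stop on either side of the answer. Lower bounds compare an MDP with one alternative at a time, which gives $H$. Upper bounds add a confidence width at each step, which gives $H^2$.

**Summary of our contributions.**

- **A Stronger Lower Bound.** No algorithm achieves an exponent below $3/2$, even with four states and two actions. This remains true if the bound has an arbitrary polynomial gap-free term.
- **A Matching Exponent.** One algorithm achieves the exponent $3/2$ on all tabular MDPs. To our knowledge, it is the first to go below $2$.
- **Technical Novelty.** The lower bound hides many tiny gaps among tied actions and controls the resulting mixture under adaptive sampling. The algorithm guesses the minimum gap and checks the guess with chi-square tests that pool evidence across steps.

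## 2 Preliminaries

**Tabular episodic MDP.** We use the model of Zheng et al. (2025), with $H\ge2$. Transitions depend on the step, rewards are deterministic and lie in $[0,1]$, and an adversary picks the initial states. A *node* $s$ is a state together with a step. A *triple* $x=(s,a)$ is a node together with an action, so there are $D=HSA$ triples. We write $P_xV$ and $\mathbb V_xV$ for the mean and variance of $V$ at the next node. Functions on nodes vanish at step $H+1$. The optimal values satisfy $Q^\star(x)=r(x)+P_xV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$.

**Definition 2.1.** The *gap* of $x=(s,a)$ is $\Delta(x)=V^\star(s)-Q^\star(x)$. The smallest positive gap is $\Delta_{\min}$, and $\mathbb Q^\star=\max_x\mathbb V_xV^\star$.

**Policies and regret.** Let $d_s^\pi(x)$ be the probability that policy $\pi$, started at $s$, visits $x$. For $f\in\mathbb R^D$, put $f_s(\pi)=\langle d_s^\pi,f\rangle$. For a function $V$ on nodes, put $\nabla V(s,a)=V(s)-P_{s,a}V$. Telescoping gives $\langle d_s^\pi,\nabla V\rangle=V(s)$. In particular, if $x_h^k$ is the triple visited at step $h$ of episode $k$, then

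$$\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{k,h}\Delta(x_h^k).\tag{2}$$

**Definition 2.2.** An exponent $\alpha$ is *admissible* if there are $\vartheta\in[0,1)$ and an algorithm, given $H,S,A,K$, such that on every MDP

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{(\mathbb Q^\star+1)H^\alpha\,\mathrm{poly}(S,A,\log T)}{\Delta_{\min}}+\frac{\mathrm{poly}(H,S,A,\log T)}{\Delta_{\min}^\vartheta}.$$

For example, (1) with $\beta=H^{-1/2}$ shows that $3$ is admissible.

## 3 Main Results

### 3.1 Gap-Dependent Lower and Upper Bounds

**Theorem 3.1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $H\ge8$, $S\ge4$, $A\ge2$, $\sigma\in(0,H]$ and $L=\lfloor\min\{H/4,H^2/\sigma^2\}\rfloor$. Let $0<\gamma\le c_0\min\{1,\sigma^2/H\}$ and $K\ge C_0\sigma^2H^3S^2/\gamma^2$. For every algorithm there is an MDP with a fixed initial state, $\mathbb Q^\star\le\sigma^2$ and $\gamma/L\le\Delta_{\min}\le7\gamma$, on which

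$$\mathbb E[\mathrm{Regret}(T)]\ge c_0\,\frac{\sigma^2HS\min\{A\sqrt L,\,L\}}{\Delta_{\min}}.$$

For $\sigma^2\le H$ and $A\le\sqrt H$, the right side is $\Omega(\sigma^2H^{3/2}SA/\Delta_{\min})$.

**Theorem 3.2.** Let $\beta\in(0,1]$. The algorithm of Appendix D.1, given only $H,S,A,K,\beta$, satisfies on every MDP

$$\mathbb E[\mathrm{Regret}(T)]\le\tilde O\left(\frac{(\mathbb Q^\star+\beta^2)H^{3/2}S^{7/2}A^{3/2}}{\Delta_{\min}}\right)+\mathrm{poly}(H,S,A,1/\beta,\log T).$$

Here $\tilde O$ hides powers of $\log(SAT/\beta)$. With a fixed initial state, $S^{7/2}$ improves to $S^{5/2}$.

**Corollary 3.3.** An exponent $\alpha$ is admissible if and only if $\alpha\ge3/2$.

*Proof.* Theorem 3.2 with $\beta=1$ gives sufficiency. For necessity, apply Theorem 3.1 with $S=4$, $A=2$, $\sigma=1$, $\gamma=H^{-j}$ and the smallest permitted $K$. Then $\log T=O(j\log H)$. Multiply both regret bounds by $\Delta_{\min}\le7H^{-j}$. For a large enough fixed $j$, this gives $\Omega(H^{3/2})\le H^\alpha\,\mathrm{poly}(\log H)+o(1)$ as $H\to\infty$. ∎

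**Comparisons with Zheng et al. (2025).** The horizon dependence of the leading term of (1) can be improved by a factor $H^{3/2}$, and by no larger power. Terms of order $\Delta_{\min}^{-1/3}$ or $\Delta_{\min}^{-1/2}$, which they obtain by tuning $\beta$, cannot absorb the lower bound.

**Comparisons with Chen et al. (2025).** Their bounds use a total variance that can be as large as $H\mathbb Q^\star$. Their hard instances put this variance at a single step, so the two sides differ by a factor $H$ in terms of $\mathbb Q^\star$. Theorem 3.1 has no factor $\log T$. For $\sigma^2\le H$ and $A\le\sqrt H$, it exceeds their lower bound whenever $\log T=o(\sqrt H)$. Theorem 3.2 improves on $\mathbb Q^\star H^2SA/\Delta_{\min}$ when $H$ is large compared with $S^5A$. Our algorithm is model-based and is not computationally efficient.

### 3.2 Our Technical Tool: A Test for the Minimum Gap

The exponent has a simple heuristic explanation. Suppose an action with gap $\gamma$ leads to $H$ consecutive choices that all look tied. If each choice hid an advantage of order $\gamma/H$, the action could be optimal. After $n$ passes, such advantages shift a chi-square statistic by about $Hn(\gamma/H)^2/\sigma^2$, while the statistic fluctuates by $\sqrt H$. Ruling them out therefore takes $n\approx\sigma^2H^{3/2}/\gamma^2$ passes, each costing $\gamma$.

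The proposition below provides such a test in any MDP. Fix a *known* kernel. For a reward vector $\theta\in\mathbb R^D$, let $V_\theta$ be its optimal value function and $g_\theta=\nabla V_\theta-\theta$ its gaps. Call $\theta$ *separated* if each gap is $0$ or at least $1$. The vector $\theta$ is unknown, and the test receives:

- a number $B\ge2$ such that $V_\theta$ and $g=g_\theta$ take values in $[0,B]$;
- weights $v(x)>0$, where $x$ is called *light* if $v(x)>1$;
- for each light $x$, a number $y(x)$ with $|y(x)-\theta(x)|\le v(x)$;
- vectors $Y_1,\dots,Y_J\in\mathbb R^D$, where $J=\lceil\log_2H\rceil+3$.

Let $\phi^\circ$ denote a vector $\phi$ with its light coordinates replaced by $y$. Put $\|z\|_v^2=\sum_xz(x)^2v(x)$.

**Proposition 3.4.** There are a number $\lambda=O(\sqrt D\log^3D)$, with $\lambda\ge4$, and a procedure with the following properties. The procedure either rejects or returns a separated $\theta'$ with gaps $g'\le B$. Suppose that

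$$|\langle z,Y_j-\theta^\circ\rangle|\le\|z\|_v\tag{3}$$

for a list of $(DB)^{O(S)}$ pairs $(j,z)$ specified in the proof, in which $z$ does not depend on $Y_j,\dots,Y_J$. Then:

**(a)** If $\theta$ is separated, the procedure does not reject.

**(b)** Suppose it returns $\theta'$, whether or not $\theta$ is separated. Put $U(s)=\max_\pi[\lambda v_s(\pi)-g'_s(\pi)]$. Let $g_0$ be the minimum of $1$ and the positive entries of $g$. For all $s$ and $\pi$,

$$g'_s(\pi)\le2g_s(\pi)+U(s),\qquad g_s(\pi)\le2g'_s(\pi)+U(s)/g_0.$$

We prove Proposition 3.4 in Appendix C and Theorem 3.2 in Appendix D.

## 4 Proof of Theorem 3.1

**Notations.** Put

$$H_0=\lfloor H/2\rfloor,\quad q=\frac{\sigma^2}{2H^2},\quad\varrho=\frac{16\gamma}{qH_0L},\quad M=\left\lfloor\frac{\min\{1,A/\sqrt L\}}{16\varrho^2}\right\rfloor.$$

Then $qL\le1/2$ and $\varrho\le96c_0/L$. For small $c_0$ we therefore have $M\ge\log_2(10L)$.

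**Step 1: The null MDP.** There are two absorbing states, *good* and *bad*. There are also $n=\lfloor(S-2)/2\rfloor$ *hubs*, each with its own *corridor* state. Unless stated otherwise, an action earns $0$ and leaves the state unchanged.

At step 1, the agent moves from hub 1 to a uniformly random hub. In each of the last $H_0$ steps, the good state pays $1$, the bad state pays $0$, and every other state pays $1/2$.

Into steps $2,\dots,H-H_0$, pack as many disjoint *windows* of length $L+1$ as possible. There are at least $H/(16L)$ of them. Each window works as follows.

- At its first step, action 1 at a hub earns $0$ and *enters* that hub's corridor. Every other state-action pair earns $\gamma$.
- At each of its other $L$ steps, an agent in a corridor is absorbed with probability $q$, into the good or bad state with equal chances. An agent that survives all $L$ steps returns to its hub.

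A *cell* is a pair consisting of a hub and a window. There are $\Omega(SH/L)$ cells. The optimal value of every hub and corridor is the average of the good and bad values. Hence entering a cell has gap $\gamma$, and all other gaps are zero.

**Step 2: The alternatives.** Fix a cell. At each of its $L$ corridor steps, independently choose a uniform action and a uniform sign $\pm$. When that action causes absorption, let the good state have conditional probability $(1\pm\varrho)/2$. This changes the action's value by $\pm q\varrho H_0/2=\pm8\gamma/L$.

Call the alternative *favorable* if at least half of its signs are positive. This has probability at least $1/2$. The agent can avoid negative actions because $A\ge2$, and it survives the corridor with probability at least $1/2$. So in a favorable alternative, the corridor gains between $2\gamma$ and $8\gamma$ in value. The positive gaps are then:

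- $8\gamma/L$ inside the chosen corridor;
- between $\gamma$ and $7\gamma$ for declining to enter the chosen cell;
- at least $\gamma$ for entering any other cell.

Thus $\gamma/L\le\Delta_{\min}\le7\gamma$. In these MDPs and in the null, a corridor step has variance at most $qH^2$, and step 1 has variance at most $(7\gamma)^2$. Hence $\mathbb Q^\star\le\sigma^2$.

**Step 3: The mixture is hard to detect.** Stop the interaction when some step of the chosen cell has recorded $M$ absorptions, or after $K$ episodes. Let $\mathbb P_0$ and $\mathbb P_{\rm mix}$ be the laws of the stopped history under the null and under a random alternative.

**Lemma 4.1.** $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\rm mix})\le1/64$.

*Proof.* Reveal each absorption first, and then its outcome $o=\pm1$, with $+1$ meaning good. Only these outcomes have different conditional laws under the two measures.

Fix a corridor step. For each action $a$, let $m_a$ count its absorptions so far, and let $F_a^\pm=\prod(1\pm\varrho o)$ over their outcomes. Put $X_a=(F_a^+-F_a^-)/2$ and $Z_a=(F_a^++F_a^-)/2$. Then

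$$Z_a^2-X_a^2=(1-\varrho^2)^{m_a}\in[1/2,1].$$

The posterior factorizes over steps. Under $\mathbb P_{\rm mix}$, the next outcome at $a$ therefore has mean $u=\varrho X_a/\sum_{a'}Z_{a'}$, where $|u|\le\varrho$. Its contribution to the divergence is

$$-\tfrac12\log(1-u^2)\le u^2\le2\varrho^2X_a^2/A^2.$$

Let $\Sigma_a$ be the $\mathbb P_0$-expected sum of $X_a^2$ just before each outcome at $a$. Under $\mathbb P_0$, $X_a$ is a bounded martingale with increments $\varrho oZ_a$. By optional stopping, each of the at most $M$ terms of $\Sigma_a$ is bounded by the final second moment of $X_a$. Since $Z_a^2\le1+X_a^2$,

$$\Sigma_a\le M\,\mathbb E_0[X_{a,\rm final}^2]\le M\varrho^2(\mathbb E_0m_a+\Sigma_a).$$

Thus $\Sigma_a\le2M\varrho^2\mathbb E_0m_a$. Sum over actions using $\sum_am_a\le M$, and then over the $L$ steps. The chain rule bounds the divergence by $4LM^2\varrho^4/A^2\le1/64$. ∎

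**Step 4: Bounding the expected regret.** Let $N_0=\lfloor M/(6q)\rfloor$. Note that

$$M/q=\Theta\big(\min\{1,A/\sqrt L\}\,\sigma^2L^2/\gamma^2\big).$$

Suppose first that, under the null, every cell is entered more than $N_0$ times with probability at least $0.1$. By (2), the null regret is $\Omega((SH/L)\gamma M/q)$. This is the claimed bound, since $\Delta_{\min}=\gamma$.

Otherwise, choose a cell for which this fails. Let $\mathcal F$ be the event that, over all $K$ episodes, the cell is entered at most $N_0$ times and each of its steps records fewer than $M$ absorptions. This event is determined by the stopped history.

By a Chernoff bound, the chance that some step records $M$ absorptions within $N_0$ entries is at most $L2^{-M}\le0.1$. So $\mathbb P_0(\mathcal F)\ge0.8$, and Pinsker's inequality gives $\mathbb P_{\rm mix}(\mathcal F)\ge0.7$. Some favorable alternative therefore gives $\mathcal F$ probability at least $0.4$.

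In that alternative, with probability at least $0.9$, at least $K/(2n)$ episodes go to the chosen hub. Each such episode that misses the chosen cell incurs a gap of at least $\gamma$, by declining it or by entering an earlier cell. For large $C_0$ we have $N_0\le K/(4n)$, so

$$\Delta_{\min}\,\mathbb E[\mathrm{Regret}(T)]\ge\frac\gamma L\cdot\frac{0.3\gamma K}{4n}\ge\sigma^2HSL.\qquad∎$$

## 5 Conclusion

The best power of $H$ that can multiply $\mathbb Q^\star/\Delta_{\min}$ is $3/2$. Our two bounds do not match in $S$ and $A$, or as functions of $\mathbb Q^\star$ when $\mathbb Q^\star\gg H$. It also remains open whether a model-free or polynomial-time algorithm can attain the exponent.

## References

- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. ICML.
- M. Azar, I. Osband and R. Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
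- S. Chen, R. Zhou, Z. Zhang, M. Fazel and S. Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521.
- C. Dann, T. Marinov, M. Mohri and J. Zimmert (2021). Beyond value-function gaps. arXiv:2107.01264.
- O. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. arXiv:2010.03531.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Y. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- G. Li, L. Shi, Y. Chen, Y. Gu and Y. Chi (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. NeurIPS.
- J. Robins and A. van der Vaart (2006). Adaptive nonparametric confidence sets. Ann. Statist.
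- M. Simchowitz and K. Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
- A. Tirinzoni, M. Pirotta and A. Lazaric (2021). A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013.
- H. Xu, T. Ma and S. Du (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. arXiv:2102.04692.
- A. Zanette and E. Brunskill (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. ICML.
- H. Zhang, L. Xue and Z. Zheng (2026). Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752.
- Z. Zhang, Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.
- Z. Zheng, H. Zhang and L. Xue (2025). Gap-dependent bounds for $Q$-learning using reference-advantage decomposition. ICLR. arXiv:2410.07574.

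## A Related Work

**Gaps and variances.** The quantity $\mathbb Q^\star$ is due to Zanette & Brunskill (2019). Zhang et al. (2026) give model-free bounds with individual gaps and stepwise variances, which do not lower the exponent in (1). Dann et al. (2021) and Tirinzoni et al. (2021) prove lower bounds as $T\to\infty$ for a fixed MDP. Theorem 3.1 already applies at polynomial $T$.

**Hard instances.** Xu et al. (2021) placed tied actions behind a suboptimal action to show that each tie can cost $1/\Delta_{\min}$. We use the same placement but perturb many ties at once. Our waiting and absorbing states follow Domingues et al. (2021). Mixing over random signs is Ingster's method (Ingster & Suslina, 2003).

**Tools in the upper bound.** Estimating a squared distance from held-out data follows the theory of adaptive confidence sets (Robins & van der Vaart, 2006). The weights in Appendix C.2 come from a design argument of Kiefer–Wolfowitz (1960) type. Cost-penalized exploration is related to inverse gap weighting (Abe & Long, 1999; Foster et al., 2021). We use a reference value function as in Zhang et al. (2020), and the $(1+1/H)$ recursion of Azar et al. (2017).

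## B General Lemmas

From here on, policies are deterministic but may depend on the history of the current episode. Inequalities linear in $d_s^\pi$ extend to randomized policies by averaging.

**Lemma B.1 (Bernstein).** Consider independent centered variables, each bounded by $a$ in absolute value, with total variance at most $V$. With probability at least $1-2e^{-u}$, their sum has absolute value at most $\sqrt{2Vu}+au$.

**Lemma B.2.** Let $X_t\in[0,a]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-2e^{-u/2}$, all partial sums satisfy $\sum X_t\le3\sum\bar X_t+au$ and $\sum\bar X_t\le3\sum X_t+au$.

*Proof.* By convexity, $\exp(\sum(X_t-3\bar X_t)/(2a))$ and $\exp(\sum(\bar X_t-3X_t)/(2a))$ are supermartingales. Apply Ville's inequality. ∎

**Lemma B.3.** Suppose two kernels satisfy $P_xW\le(1+1/H)P'_xW+b(x)$ for all $W$ with values in $[0,1]$. Let $f\in[0,a]^D$. For any policy, the expected sum of $f$ under $P$ is at most three times the expected sum of $f+aHb$ under $P'$.

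*Proof.* Induct backward over the steps. The expected remaining sum of $f$ lies in $[0,aH]$, and $(1+1/H)^H<3$. ∎

## C Proof of Proposition 3.4

Let $k=\lceil\log_2H\rceil$ and $\kappa=32k^2$. The list in the proposition consists of the pairs for which (3) is used below.

### C.1 Reference policies

**Lemma C.1.** From $Y_1,\dots,Y_k$ one can compute a policy $\hat\pi_s$ for each node such that, if $\theta$ is separated, then $g_s(\hat\pi_s)\le\kappa v_s(\hat\pi_s)$ for every $s$.

*Proof.* The level-$j$ *blocks* are the nonempty sets $\{1,\dots,H\}\cap((i-1)2^j,i2^j]$. A *plan* for a block assigns to each of its nodes a policy that runs to the end of the block. A plan is *$a$-good* if each of its occupancy vectors $d$ satisfies $\langle d,g\rangle\le a\langle d,v\rangle$. Concatenating $a$-good plans gives an $a$-good plan.

Put $t=1/(8k)$, $\kappa_0=0$ and $\kappa_j=(\kappa_{j-1}+2/t)/(1-4t)$. Then $\kappa_k\le\kappa$. For each level-$j$ block we build a list of at most $\bar M=\max\{A,8kB+2\}^S$ plans. If $\theta$ is separated, one of them will be $\kappa_j$-good. At level $0$, list all $A^S$ plans.

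At level $j$, form the *pool* of all concatenations of listed plans for the block's two halves. If the second half is empty, use the list of the first. Apply (3) with $Y_j$ to the at most $D\bar M^2$ occupancy vectors arising at this level. Writing $u=\langle d,v\rangle$, we get

$$|\langle d,Y_j-\theta\rangle|\le\sqrt u+u\le t+u/t.$$

For each $W$ in a grid of mesh $t$ on $[0,B]^S$, we build one plan. At each node $s$, choose the pool policy $\pi_s^W$ that maximizes the score

$$\langle d,Y_j\rangle+\mathbb E[W(\text{state after the block})]+(\kappa_{j-1}+1/t)u.$$

Call $s$ *safe* if $\pi_s^W$ has $\kappa_ju<1$. At a safe node $s$, the new plan takes the first action of $\pi_s^W$ and decides again at the next node. At the first unsafe node $s$, it follows $\pi_s^W$ to the end of the block.

Suppose $\theta$ is separated and $W$ is within $t$ of $V_\theta$ after the block. Each score is then within $2t+u/t$ of

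$$V_\theta(s)-\langle d,g\rangle+(\kappa_{j-1}+1/t)u.$$

The pool contains a $\kappa_{j-1}$-good plan, whose score is at least $V_\theta(s)-2t$. Hence $\pi_s^W$ satisfies

$$\langle d,g\rangle\le4t+(1-4t)\kappa_ju.$$

At a safe node the right side is below $1$, so the first action has gap zero. At an unsafe node it is at most $\kappa_ju$. The new plan is therefore $\kappa_j$-good. At level $k$, output the plan for $W=0$. ∎

### C.2 The procedure

Let $d_s=d_s^{\hat\pi_s}$ and $\omega(s)=\kappa\langle d_s,v\rangle$. For $x=(s,a)$, put $\omega(x)=\omega(s)+v(x)+P_x\omega$. With $\eta=2^{-10}$ and $\hat V(s)=\langle d_s,Y_{k+1}\rangle$, the set of presumed optimal triples is

$$E=\{x:\ \omega(x)\le\eta,\ \ \nabla\hat V(x)-Y_{k+1}(x)<1/2\}.$$

Let $F$ consist of the triples outside $E$ that lie in the support of some $d_s$. Let $w$ maximize $\sum_{x\in F}\log w(x)$ over the compact polytope

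$$\mathcal W=\Big\{w'\in\mathbb R_{\ge0}^F:\ \sum_{x\in F}d_s(x)^2w'(x)\le4\omega(s)^2\text{ for all }s\Big\}.$$

First-order optimality gives $\sum_Fw'/w\le D$ for all $w'\in\mathcal W$. Set $w=0$ on $E$.

Let $\ell=\lceil\frac12\log_2D\rceil$. For $i=0,\dots,\ell$, put

$$p_i=2^{i-\ell}\eta,\qquad\nu_i=v+w/p_i,\qquad R_i^2=Dp_i+\sqrt D.$$

Note that $p_0=\Theta(D^{-1/2})$, so $R_i^2=O(Dp_i)$.

Give $\mathbb R^{E\cup F}$ the inner product $\langle\phi,\psi\rangle_i=\sum\phi\psi/\nu_i$, restricting vectors to $E\cup F$ as needed. Let $\Pi_i$ be the projection onto the orthogonal complement of $\{\nabla V\}$. If $(I-\Pi_i)\phi=\nabla V$, then $V(s)=\langle d_s,\nabla V\rangle=\langle a_{i,s},\phi\rangle$, where

$$a_{i,s}=\frac{(I-\Pi_i)(\nu_id_s)}{\nu_i},\qquad\|a_{i,s}\|_v^2\le\sum_x\nu_i(x)d_s(x)^2\le\omega(s)+\frac{4\omega(s)^2}{p_i}.\tag{4}$$

Call $\theta'$ a *candidate* if all of the following hold:

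- It is separated, its gaps satisfy $g'\le B$, and $|\theta'-\theta'^\circ|\le v$.
- $\langle d_s,g'\rangle\le\omega(s)$ for every $s$.
- With $\theta'$ in place of $\theta$, (3) holds for $j=k+1$ with every coordinate vector and every $d_s$, and for $j=k+2$ with every $a_{i,s}$.

We assume (3) for the true $\theta$ at these same pairs.

The procedure computes $\chi_i=\langle\Pi_iY_{k+2},Y_{k+3}\rangle_i$. It rejects if there is no candidate or if some $\chi_i>3R_i^2$. Otherwise it returns a candidate.

### C.3 Proof of part (a)

Let $\theta'$ be any candidate. Then $|\hat V-V_{\theta'}|\le\sqrt\omega+2\omega$ at every node. If $\omega(x)\le\eta$, it follows that

$$|\nabla\hat V(x)-Y_{k+1}(x)-g'(x)|\le\sqrt{3\omega(x)}+2\omega(x)\le1/8.$$

Thus $g'=0$ on $E$, and $g'(x)\ge1$ whenever $x\notin E$ and $\omega(x)\le\eta$.

The vector $u=\theta'^\circ-\nabla V_{\theta'}=(\theta'^\circ-\theta')-g'$ therefore vanishes on $E$. It also satisfies $\langle d_s,|u|\rangle\le2\omega(s)$, so $u^2\in\mathcal W$. Hence

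$$\|\Pi_i\theta'^\circ\|_i^2\le\|u\|_i^2\le Dp_i.\tag{5}$$

Write $\rho_i=\|\Pi_i\theta^\circ\|_i$. Apply (3) for $j=k+2$ to the coordinate vectors and to $\Pi_i\theta^\circ/\nu_i$. This gives $\|\Pi_iY_{k+2}\|_i\le\rho_i+\sqrt D$ and $|\langle\Pi_iY_{k+2},\theta^\circ\rangle_i-\rho_i^2|\le\rho_i$. Applying (3) for $j=k+3$ to $\Pi_iY_{k+2}/\nu_i$ then gives

$$|\chi_i-\rho_i^2|\le2\rho_i+\sqrt D.\tag{6}$$

If $\theta$ is separated, it is a candidate by Lemma C.1. Then (5) and (6) give $\chi_i\le3R_i^2$, which proves (a).

### C.4 Proof of part (b)

Suppose $\theta'$ is returned, and put $\xi=\theta-\theta'$.

**Step 1: Decomposing the error.** Since $\chi_i\le3R_i^2$, (6) gives $\rho_i\le4R_i$. Also, $|\xi|\le2v$ on light triples and $|\xi|\le2\sqrt v$ on the others. Define $\delta_i(s)=\langle a_{i,s},\theta^\circ-\theta'^\circ\rangle$ and $\zeta_i=\xi-\nabla\delta_i$. On $E$ we have $\zeta_i=\Pi_i(\theta^\circ-\theta'^\circ)$. So (4) and (5) give

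$$|\delta_i(s)|\le2\sqrt{\omega(s)}+\frac{4\omega(s)}{\sqrt{p_i}},\qquad\sum_{x\in E}\frac{\zeta_i(x)^2}{v(x)}\le25R_i^2.\tag{7}$$

If $x\notin E$ and $\omega(x)\le p_i$, then

$$|\zeta_i(x)|\le(2\sqrt3+4)\sqrt{p_i}\le1/4\le g'(x)/4.\tag{8}$$

**Step 2: Summing along a trajectory.** Fix $s$ and $\pi$, and write $G=g'_s(\pi)$ and $U=U(s)$. For any stopping time $\tau$, one may follow $\pi$ until $\tau$ and then a maximizer for $U(s_\tau)$. Therefore

$$\mathbb E\,U(s_\tau)\le U+\mathbb E\sum_{h<\tau}g'(x_h).\tag{9}$$

We will take $\lambda\ge2\kappa$. The policy $\hat\pi_{s'}$ then shows that $U(s')\ge\lambda\omega(s')/(2\kappa)$ at every node. With $\mu=2\kappa(U+G)/\lambda$, we obtain

$$v_s(\pi)\le\mu,\qquad\mathbb E\,\omega(s_\tau)\le\mu,\qquad\mathbb E[\omega(x_\tau);\tau\le H]\le3\mu.\tag{10}$$

Let $\tau_{-1}$ be the step of $s$. Let $\tau_i$ be the first step with $\omega(x_h)>p_i$, or $H+1$ if there is none. Put $q_i=\mathbb P(\tau_{i-1}\le H)$. Then $q_0=1$, and (10) gives $q_i\le6\mu/p_i$ for $1\le i\le\ell$.

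On the segment $\tau_{i-1}\le h<\tau_i$, write $\xi=\nabla\delta_i+\zeta_i$. Its expected sum has three parts, bounded in absolute value as follows.

- The term $\nabla\delta_i$ telescopes to $\mathbb E[\delta_i(s_{\tau_{i-1}})-\delta_i(s_{\tau_i})]$. By (7), (10) and Cauchy–Schwarz, this is at most $4\sqrt{q_i\mu}+8\mu/\sqrt{p_i}$.
- Each triple is visited during the segment with probability at most $q_i$. By (7) and Cauchy–Schwarz, $\zeta_i$ on $E$ contributes at most $5R_i\sqrt{q_i\mu}$.
- By (8), $\zeta_i$ outside $E$ contributes at most a quarter of the segment's expected sum of $g'$.

The first two parts total $O(\sqrt D\mu)$ for $i\ge1$, and $O(\sqrt D\mu+D^{1/4}\sqrt\mu)$ for $i=0$.

From $\tau_\ell$ onward, the expected number of steps is at most $3H\mu/\eta$. There, $|\xi|\le2\sqrt v+2v$ and Cauchy–Schwarz bound the contribution by $O(\sqrt H\mu)$.

Choose $\lambda=C\kappa(\ell+1)\sqrt D$ with a large absolute constant $C$. Adding the segments gives

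$$|\xi_s(\pi)|\le G/4+\big(U+G+\sqrt{U+G}\big)/100.\tag{11}$$

**Step 3: Removing $G$ from the square root.** Let $\tau$ be the first step with $g'(x_\tau)>0$. Let $\pi^0$ follow $\pi$ before $\tau$ and act optimally for $\theta'$ from then on. By (11), $|\xi_s(\pi^0)|\le(U+\sqrt U)/100$.

On $\{\tau\le H\}$, the continuation of $\pi$ has expected $g'$-sum $G_\tau\ge1$. Apply (11) to both continuations. Their expected $\xi$-sums differ by at most $G_\tau/4+4(U(s_\tau)+G_\tau)/100$. Averaging with (9) gives

$$|\xi_s(\pi)|\le G/3+(U+\sqrt U)/10.$$

Now $V_\theta(s)-V_{\theta'}(s)=\max_\pi[\xi_s(\pi)-g'_s(\pi)]$, so its absolute value is at most $(U+\sqrt U)/10$. Consequently,

$$|g_s(\pi)-G|\le G/3+(U+\sqrt U)/5.\tag{12}$$

**Step 4: The two inequalities.** When $G\ge1$, we have $\sqrt U\le(U+G)/2$, so (12) gives $G\le2g_s(\pi)+U$. Apply this at the stopping time of Step 3 and average with (9). This proves the first inequality.

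For the second, stop at the first step where $g'(x_h)>0$ or $U(s_h)\ge g_0^2$. For any earlier triple $x$, apply (12) to the policy that plays $x$ and then acts optimally for $\theta'$. This gives $g(x)<g_0$, so $g(x)=0$.

At the stopping node, either $G\ge1$ or $U\ge g_0^2$. In both cases $\sqrt U\le G+U/g_0$. So (12) bounds the remaining expected $g$-sum by $2G+U/g_0$. Averaging with (9) completes the proof. ∎

## D Proof of Theorem 3.2

We run a separate copy of the algorithm for each initial state, which costs a factor $S$. So fix the initial node $s_1$. For $f\in\mathbb R^D$, let $\mathbb E^\pi[f]$ and $\hat{\mathbb E}^\pi[f]$ denote its expected sum over an episode under the true and empirical kernels.

### D.1 Algorithm details

Let $C_1,\dots,C_5$ be large absolute constants, chosen in that order. Put

$$\iota=C_1\log\frac{DT}\beta,\quad m_0=4HS\iota,\quad m_1=H^2m_0,\quad m_2=\Big(\frac{D\iota}\beta\Big)^{C_3},\quad\epsilon_0=\frac{\beta^2}{H^3m_2}.$$

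The algorithm keeps a guess $\epsilon$ for the gap and a guess $\sigma^2$ for the variance. Initially $\epsilon=\epsilon_0$ and $\sigma=\beta$. Put $m=C_4\sigma^2S\iota/\epsilon^2$ and $\Lambda=C_5\lambda m\epsilon$. Since $\epsilon$ only decreases and $\sigma$ only increases,

$$\Lambda\ge\epsilon m\ge C_4S\iota H^3m_2.\tag{13}$$

A *run* consists of phases $N=1,2,4,\dots$. It maintains a cost vector $c\in[0,H]^D$, initially zero. Every node always has an action of zero cost.

Counts are reset in each phase. For counts $n$, define

$$b=\min\{1,m_0/n\},\qquad f=1/(m_1+n),\qquad\phi=f+Hb/m_1.$$

Unvisited triples get $b=1$, estimated reward $\hat r=0$, and an arbitrary empirical transition. A phase has four stages.

1. **Cover.** For $t=1,\dots,N$, play a Markov policy $\pi_t$ that maximizes $\hat{\mathbb E}_t^\pi[\phi_t-c/\Lambda]$. The subscript $t$ refers to the data before episode $t$. Afterwards, freeze $n,b,f,\hat P,\hat r$. Let $V^{\rm ref}$ be the optimal value function of $(\hat P,\hat r)$.

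2. **Check the variance.** If $\hat{\mathbb V}_xV^{\rm ref}>\sigma^2/2$ for some $x$ with $n(x)\ge m_2$, double $\sigma$ and start a new run.

3. **Replay.** Play each $\pi_t$ another $18J+3$ times. Put $v=m/(m_2+n)$. For each non-light $x$, split its first $Jn(x)$ new samples into $J$ equal groups, with empirical laws $\tilde P_{j,x}$. If there are too few samples, act arbitrarily from now on. Set
$$Y_j(x)=\big(r(x)+(\tilde P_{j,x}-\hat P_x)V^{\rm ref}\big)/\epsilon.$$
On light triples, set $Y_j=y=\hat r/\epsilon$.

4. **Test the gap.** Apply Proposition 3.4 with kernel $\hat P$ and $B=H/\epsilon$. If it rejects, or if $U(s_1)>12C_2\lambda mD\iota/N$, halve $\epsilon$ and start a new run. Otherwise, use $c'=\epsilon g'$ as the cost in the next phase.

### D.2 Key lemmas

If $\Delta_{\min}<\epsilon_0/T$, the claimed bound exceeds $T$. So assume $\Delta_{\min}\ge\epsilon_0/T$. The lemmas concern a phase with $\epsilon\ge\epsilon_0/(2T)$, and Appendix D.3 shows inductively that every phase is of this kind. We complete the last phase fictitiously, which can only increase the regret.

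We work on the event that all applications of Lemmas B.1 and B.2 below succeed. They use $u=\iota$ unless stated otherwise. A union bound over phases, triples, next nodes and sample sizes gives failure probability at most $1/T$.

In particular, every empirical law based on $n$ samples satisfies

$$|\hat P_x(s')-P_x(s')|\le\sqrt{\frac{2P_x(s')\iota}n}+\frac\iota n\le\frac{P_x(s')}{2H}+\frac{2H\iota}n.\tag{14}$$

Thus Lemma B.3 applies between $P$ and $\hat P$ in both directions, and $\|\hat P_x-P_x\|_1\le2\sqrt{b(x)}$.

By Lemma B.2, any $x$ with $n(x)\ge2\iota$ satisfies $\sum_td_{s_1}^{\pi_t}(x)\ge n(x)/6$. It then receives at least $Jn(x)$ replay samples. By (13), this covers all non-light triples.

**Lemma D.1 (Coverage).** For every policy $\pi$,

$$\mathbb E^\pi[f]\le\frac{C_2D\iota}N+\frac{18\,\mathbb E^\pi[c]}\Lambda,\qquad\text{and}\qquad\sum_t\mathbb E^{\pi_t}[c]\le C_2\Lambda D\iota.$$

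*Proof.* Let $O_t=\hat{\mathbb E}_t^{\pi_t}[\phi_t]$. Since $\phi_t\le2H/m_1$, Lemma B.3 gives $O_t\le21\,\mathbb E^{\pi_t}[1/(1+n_t)]$. The realized values of $1/(1+n_t)$ sum to at most $D(1+\log N)$. Hence $\sum_tO_t=O(D\iota)$ by Lemma B.2.

A zero-cost policy exists, so $\hat{\mathbb E}_t^{\pi_t}[c]\le\Lambda O_t$. Lemma B.3 and (13) then give $\mathbb E^{\pi_t}[c]\le6\Lambda O_t$. This proves the second claim.

For any $\pi$, use Lemma B.3 twice, the choice of $\pi_t$, and $b_t\le2m_1f_t$:

$$\mathbb E^\pi[f_t]\le3\hat{\mathbb E}_t^\pi[\phi_t]\le3O_t+\frac9\Lambda\,\mathbb E^\pi[c+2H^2m_1f_t].$$

By (13), the term in $f_t$ on the right is at most half the left side. Absorb it, use $f\le f_t$, and average over $t$. ∎

**Lemma D.2 (Reference accuracy).** Let $W=V^{\rm ref}-V^\star$. If $n(x)\ge m_2$, then

$$P_xW^2+\frac{SH^2\iota}{n(x)}\le\frac{\beta^2}D,\qquad|\hat{\mathbb V}_xV^{\rm ref}-\mathbb V_xV^\star|\le\frac{\beta^2}2.$$

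*Proof.* Modify each $\pi_t$ so that it switches to an arbitrary fixed continuation after visiting $x$. This adds cost at most $H^2$ per visit. Apply Lemma D.1 to these policies, sum over $t$, and divide by $\sum_td_{s_1}^{\pi_t}(x)\ge n(x)/6$. Under every continuation, the expected sum of $f$ after $x$ is then

$$O\big(D\iota/n(x)+H^2/\Lambda\big)=O(D^2\iota/m_2).$$

Telescoping the Bellman equations gives $|W(s)|\le3H\max_\pi\langle d_s^\pi,\sqrt b\rangle$. By Cauchy–Schwarz and $b\le2m_1f$,

$$P_x|W|=O\big(H^{3/2}D\sqrt{m_1\iota/m_2}\big).$$

Finally, $P_xW^2\le HP_x|W|$, and the two variances differ by at most $4HP_x|W|+6H^2\sqrt{b(x)}$. Both claims follow for large $C_3$. ∎

So $\sigma$ is doubled only when $\sigma^2<2\mathbb Q^\star+\beta^2$. Moreover, once Stage 2 is passed, $\mathbb V_xV^\star\le\sigma^2$ whenever $n(x)\ge m_2$.

**Lemma D.3 (Valid inputs).** Let $\theta(x)=(r(x)+(P_x-\hat P_x)V^\star)/\epsilon$. Under the kernel $\hat P$, we have $V_\theta=V^\star/\epsilon$ and $g_\theta=\Delta/\epsilon$. All hypotheses of Proposition 3.4 hold in Stage 4.

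*Proof.* The first claim follows from $\theta(x)+\hat P_xV^\star/\epsilon=Q^\star(x)/\epsilon$.

If $n(x)<m_2$, then $|y(x)-\theta(x)|\le2H/\epsilon\le v(x)$ by (13). If $n(x)\ge m_2$, then $v(x)\ge m/(2n(x))$. For a light triple of this kind, Lemmas B.1 and D.2 give

$$|y(x)-\theta(x)|\le3\sqrt{\sigma^2\iota/n(x)}\big/\epsilon\le\sqrt{v(x)}\le v(x).$$

It remains to check (3). Only non-light triples contribute. They have $n(x)\ge m/2$ and

$$\epsilon(Y_j-\theta)(x)=(\tilde P_{j,x}-P_x)V^\star+(\tilde P_{j,x}-\hat P_x)W.$$

By (14) and Lemma D.2, the second term has absolute value $O(\sqrt{S\iota\beta^2/(Dn(x))})$. For large $C_4$ this is at most $\epsilon\sqrt{v(x)/(4D)}$. So it contributes at most $\|z\|_v/2$ to (3), simultaneously for all $z$.

For the first term, regard the replay samples of each triple as an i.i.d. sequence drawn in advance. Condition on Stage 1 and on groups $1,\dots,j-1$, which fixes $n$ and $z$. The contribution to (3) is then a sum of independent centered variables. Their total variance is at most $2\|z\|_v^2/(C_4S\iota)$. By (13), each is bounded by

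$$\frac{H|z(x)|}{\epsilon n(x)}\le\frac{2H\|z\|_v}{\epsilon m}\le\frac{2\|z\|_v}{C_4S\iota}.$$

Lemma B.1 with $u=C_4S\iota/25$ bounds the sum by $\|z\|_v/2$. Since $\log(DB)=O(\iota)$, a large $C_4$ permits a union bound over all $(DB)^{O(S)}$ pairs. ∎

**Lemma D.4 (Accuracy of the cost).** Suppose the procedure of Proposition 3.4 returns $\theta'$. Write $c'=\epsilon g'$, $U=U(s_1)$ and $\rho=\max\{1,\epsilon/\Delta_{\min}\}$. For every $\pi$,

$$\begin{aligned}
\mathbb E^\pi[\Delta]&\le7\,\hat{\mathbb E}^\pi[c']+4\rho\epsilon U,\\
\hat{\mathbb E}^\pi[c']&\le4\,\mathbb E^\pi[c']+\epsilon U,\\
\mathbb E^\pi[c']&\le40\,\mathbb E^\pi[\Delta]+10\epsilon U.
\end{aligned}$$

*Proof.* We have $b\le2m_2v/m$, and Lemma B.3 gives $\mathbb E^\pi[b]\le6H\hat{\mathbb E}^\pi[b]$. For any $\psi\in[0,H]^D$, Lemma B.3 and (13) therefore give

$$\mathbb E^\pi[\psi]\le3\hat{\mathbb E}^\pi[\psi]+\epsilon\hat{\mathbb E}^\pi[v],\qquad\hat{\mathbb E}^\pi[\psi]\le3\mathbb E^\pi[\psi]+\epsilon\hat{\mathbb E}^\pi[v].\tag{15}$$

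The definition of $U$ gives $\epsilon\hat{\mathbb E}^\pi[v]\le(\epsilon U+\hat{\mathbb E}^\pi[c'])/4$. Proposition 3.4(b) gives

$$\hat{\mathbb E}^\pi[c']\le2\hat{\mathbb E}^\pi[\Delta]+\epsilon U,\qquad\hat{\mathbb E}^\pi[\Delta]\le2\hat{\mathbb E}^\pi[c']+\rho\epsilon U.$$

Combine these with (15) for $\psi=\Delta$ and $\psi=c'$, and rearrange. ∎

### D.3 Bounding the expected gap-dependent regret

**Step 1: A correct guess is never halved.** Suppose $\epsilon\le\Delta_{\min}$. Then $\theta$ is separated, so the procedure does not reject.

Let $X=C_2\lambda mD\iota/N$. Let $U^-\le24X$ be the previous phase's value of $U(s_1)$, with $U^-=0$ if $N=1$. Use the third inequality of Lemma D.4 for the previous phase and the first inequality for the current phase. They give

$$\mathbb E^\pi[c]\le280\epsilon\big(\hat{\mathbb E}^\pi[g']+U+U^-\big).$$

This also holds for $N=1$, where $c=0$.

Lemma B.3 and $m_2\ge2Hm_1$ give $\hat{\mathbb E}^\pi[v]\le6m\,\mathbb E^\pi[f]$. For large $C_5$, Lemma D.1 now yields

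$$\lambda\hat{\mathbb E}^\pi[v]\le6X+\tfrac18\big(\hat{\mathbb E}^\pi[g']+U+U^-\big).$$

Subtract $\hat{\mathbb E}^\pi[g']$ and maximize over $\pi$. This gives $U\le9X+U/8$, so $U\le12X$ and Stage 4 accepts.

Hence $\epsilon\ge\min\{\epsilon_0,\Delta_{\min}/2\}\ge\epsilon_0/(2T)$ throughout.

**Step 2: Summing over phases.** A phase with $N=1$ has regret $O(HJ)$. A phase with $N\ge2$ follows an accepted phase, so $U^-\le24X$ whether or not the guess is correct. Apply the first two inequalities of Lemma D.4 to that accepted phase, and then Lemma D.1:

$$\sum_{t=1}^N\mathbb E^{\pi_t}[\Delta]=O\big(\Lambda D\iota+N\rho\epsilon U^-\big)=O\Big(\lambda SD\iota^2\sigma^2\max\Big\{\frac1\epsilon,\frac1{\Delta_{\min}}\Big\}\Big).$$

Replay multiplies this by $O(J)$. There are $O(\iota)$ runs, each with $O(\iota)$ phases. Finally, $\sigma^2=O(\mathbb Q^\star+\beta^2)$ and $\lambda=\tilde O(\sqrt D)$. The total regret is therefore

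$$\tilde O\left((\mathbb Q^\star+\beta^2)\,SD^{3/2}\Big(\frac1{\Delta_{\min}}+\frac1{\epsilon_0}\Big)\right).$$

The failure event adds at most $1$. Since $\mathbb Q^\star\le H^2$, the term with $1/\epsilon_0$ is $\mathrm{poly}(H,S,A,1/\beta,\log T)$. Substituting $D=HSA$ and summing over the $S$ initial states proves Theorem 3.2. ∎
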